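# Worst-Case Lower Bounds for Local Case Analysis of X3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical bounds for exact 3-satisfiability (X3SAT), $O(1.15855^m)$ for $m$ clauses and $O(1.1004^n)$ for $n$ variables, come from case analyses of branching algorithms. X3SAT now has a subexponential algorithm, so one may ask whether longer case analyses can drive these bases to 1. We prove unconditionally that local analyses cannot. Roughly, an analysis is local if it offers a step with the claimed branching number near every variable of degree at least three, and makes linearly many steps on each branch. Every such analysis has base at least $2^{1/9}>1.08$ in $m$ and at least $2^{1/13}>1.054$ in $n$. This holds for arbitrary rules of bounded size, including rules that introduce variables, and with perfect matching available for free. In particular, no local analysis halves either exponent. We obtain the same bases for complete branching trees built in any order, provided that the rules have bounded size and nest to depth $o(\log m)$, or that they reach only to distance $o(\log m)$ in the input. For $w$-SAT, local analyses have base at least $2^{1-2/w}$ in $n$.

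## 1 Introduction

An instance of X3SAT is a list of clauses with at most three literals each. The task is to make exactly one literal true in every clause. The problem is NP-complete [1], and it has long been a test case for branching algorithms. Such an algorithm simplifies the formula, examines the surroundings of a variable, and branches. When every variable occurs at most twice, it finishes with a perfect matching computation.

A sequence of increasingly detailed analyses [2, 3, 4] led to the bound $O(1.1004^n)$ of Byskov, Madsen and Skjernaa [5]. Zhou and Yin [6] took the number of clauses as the parameter and gave the bound $O(1.15855^m)$. The method has no evident stopping point. One can add rules, inspect larger neighbourhoods, refine the measure [7], or let a computer generate the cases [8, 9].

The Exponential Time Hypothesis used to be the reason to expect a limit. It was refuted in 2026 [10, 11], and X3SAT can now be solved in time $2^{O(m/\sqrt{\log m})}$; see Gaspers [12]. The new algorithms depend on algebraic cancellation, and their proved bounds improve on exhaustive search only for enormous inputs [13]. This leaves open whether the older method can approach base 1 by itself.

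Known lower bounds for DPLL algorithms, such as [14, 15], concern specified simplification rules. They do not cover every rule that a later analysis might invent, in particular rules that introduce variables. Closest in spirit to our question is the work of Golovnev, Hirsch, Knop and Kulikov [16] on the limits of case analysis in gate elimination.

The aim of this paper is to prove a limit for all local rules at once. Locality is defined by conditions (A1)–(A4) in Section 3.1. Theorem 8 gives the last column of the following table.

| Parameter | Base obtained by branching | Lower bound for every local analysis |
|---|---|---|
| clauses | 1.15855 [6] | $2^{1/9}=1.0800\ldots$ |
| variables | 1.1004 [5] | $2^{1/13}=1.0547\ldots$ |

Theorems 5 and 6 give corresponding bounds for branching trees whose steps are chosen with unlimited computing power. The first limits how deeply rules nest, and the second limits how far they reach.

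The proofs rest on one observation. A local rule must be correct whatever the rest of the formula is, so it can discard a solution only in favour of a nearby one. If the solutions form a suitable error-correcting code, the algorithm must list essentially all of them, although it was asked for just one.

Several ingredients are borrowed. Counting isolated solutions and codewords is the method of Paturi, Pudlák, Saks and Zane [17] for depth-three circuits. Gamarnik and Sudan [18] use gaps between solutions against local algorithms, and lifting a local computation to a covering graph goes back to Angluin [19]. Our codes are Gallager's [20], analysed through expansion as in [21], and our parity gadget is the triangle from Fisher's dimer construction [22].

## 2 Problem Definitions

A *formula* $F$ consists of a finite set of variables and a list of clauses. A *clause* has three entries, each a literal or a constant, and it is satisfied if exactly one entry is true. Shorter clauses are padded with *false*. A *solution* is an assignment that satisfies every clause.

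We write $n(F)$, $m(F)$ and $Z(F)$ for the numbers of variables, clauses and solutions. The *size* is $s(F)=n(F)+m(F)$. The *length* $L(F)$ is the total number of occurrences of variables.

The *degree* of a variable is its number of occurrences. A variable is *heavy* if its degree is at least three, and $h(F)$ counts the heavy variables. Variables and clauses together are called *objects*. They are the vertices of the incidence graph of $F$. Logarithms have base 2.

### 2.1 Estimating the Running Time

A *branching tree* is a finite rooted tree of formulas. At each node, either the computation stops, or a step replaces the formula $F$ by children $F_1,\ldots,F_b$. A step with $b=0$ reports that $F$ has no solution. The nodes at which the computation stops are the *leaves*. The *cost* of the tree is

$$\sum_{\text{leaves }F}2^{h(F)}. \tag{1}$$

A leaf that can be handed to the perfect matching algorithm has $h(F)=0$ and costs 1.

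Upper bounds are proved with a measure $\mu\ge 0$, such as $m$ or $n$. A step has branching number at most $c>1$ if

$$\sum_{i=1}^{b}c^{\mu(F_i)}\le c^{\mu(F)}. \tag{2}$$

If every step satisfies (2), a tree with root $F$ has at most $c^{\mu(F)}$ leaves. This estimate counts the complete tree and gives no credit for stopping at the first solution. Our lower bounds also concern the complete tree.

## 3 Lower Bounds for X3SAT

### 3.1 Transformation Rules

We allow every step of the following two kinds.

**Restriction.** Each child $F_i$ comes with a substitution $\sigma_i$, which sends every variable of $F$ to a constant or to a literal of $F_i$. We require two properties.

- After the substitution, each clause of $F$ either holds identically or is implied by one designated clause of $F_i$.
- Every solution of $F$ equals $y\circ\sigma_i$ for some $i$ and some solution $y$ of $F_i$.

The *image* of a variable is the variable of the literal substituted for it. The image of a clause is its designated clause. Variables sent to constants, and clauses that hold identically, have no image.

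Restrictions include splitting on a variable, unit propagation, identifying literals, deleting duplicate clauses, and adding arbitrary consequences of $F$. Their size is unlimited, and they need not be efficiently computable.

**Replacement of size $k$.** Choose a list $P$ of at most $k$ clauses. Choose disjoint sets $B$ and $I$ of variables, with $|B|+|I|\le k$, that together contain all variables of $P$. The variables of $I$ must occur only in $P$. The objects of $B\cup I\cup P$ form the *pattern*.

The child $F_i$ is obtained by removing $I$ and $P$, and adding fresh variables $I_i$ and clauses $P_i$ over $B\cup I_i$. Here $|P_i|\le k$ and $|B|+|I_i|\le k$. We require:

- An assignment to $B$ extends to a solution of $P$ if and only if it extends to a solution of some $P_i$.

Replacements include the elimination of singletons, dominance rules, and the exchange of a gadget for an equivalent one. They also include removing a small sub-formula attached through one variable, which is how the connected-clauses principle is used in [6].

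To measure nesting, give every object at the root *level* 0. After a restriction, an object takes the largest level among its preimages, or 0 if it has none. The level of a replacement is one more than the largest level in its pattern. All objects of $B\cup I_i\cup P_i$ receive that level, and the other objects keep theirs. The *depth* of a tree is the largest level in it. This is not the height of the tree: restrictions never increase it.

**Local analyses.** A *move* is a restriction, or a replacement followed by a restriction at each child. A *local analysis* with measure $\mu\ge0$ and base $c>1$ assigns a move to every formula $F$ and every heavy variable $v$ of $F$. For some constant $k\ge3$, the following conditions must hold, where $F_1,\ldots,F_b$ are the results of the move.

**(A1).** The replacement, if there is one, has size $k$, and its pattern lies within distance $k$ of $v$ in the incidence graph.

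**(A2).** Inequality (2) holds.

**(A3).** $L(F_i)\le L(F)+k$ for every $i$. Also, substituting a constant for a variable never increases $\mu$.

**(A4).** Every sequence of moves and substitutions of constants that starts at $F$ contains at most $k\,s(F)$ moves.

The move may depend on the whole formula, and the measure need not be a sum of local weights. Condition (A4) is automatic if every move lowers $m$, or if every move lowers $n$.

Here is a simple example. A clause on at most two variables can be removed by a restriction with at most one child. If a heavy variable occurs twice in a clause, remove that clause. Otherwise, split on the variable and remove three of its clauses in each branch. This is a local analysis with $\mu=m$ and $c=2^{1/3}$.

Published case lists, including that of [6], are ordered: a case may assume that no earlier case applies. This is compatible with (A1) whenever the assumption is used only in a bounded neighbourhood. Start at $v$, and pass to a nearby place where an earlier case applies for as long as there is one. The walk ends after boundedly many passes, and we use the move found there. Rules that leave the measure unchanged must also be checked against (A4). We have not rewritten each published analysis in this format.

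### 3.2 Helper Principle

We begin with the property of the perfect matching case that we need.

**Theorem 1.** Let $y$ and $y'$ be solutions that agree on all heavy variables. The variables on which they differ can be flipped one at a time so that at most two clauses are violated at any moment.

*Proof.* Under each solution, a clause has exactly one true entry. Hence either none or exactly two of its entries change between $y$ and $y'$.

Form the *difference graph*. Its vertices are the variables on which $y$ and $y'$ differ. Each clause with two changing entries gives an edge, possibly a loop. No vertex is heavy, so the components are paths and cycles.

Flip the components one after another, each in its natural order. A clause is violated only when exactly one end of its edge has been flipped, and at most two edges are in that state. □

Next we describe how to move through a branching tree in both directions.

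*Forwards.* Every solution $x$ at the root has a *trajectory*. This is a branch $F_0,\ldots,F_q$ ending at a leaf, with solutions $y_0=x,y_1,\ldots,y_q$ of its formulas. At a restriction, $y_t=y_{t+1}\circ\sigma$. At a replacement, $y_{t+1}$ agrees with $y_t$ on all variables that are kept. The two definitions in Section 3.1 guarantee that a trajectory can always be continued. We fix one for each $x$.

*Backwards.* A *section* of a replacement is a map $g:\{0,1\}^B\to\{0,1\}^I$ such that $(\beta,g(\beta))$ satisfies $P$ whenever $\beta$ extends to a solution of $P$. Given a section, any assignment of a child yields an assignment of its parent: discard $I_i$ and fill in $I$ by $g$. At a restriction, use $y\mapsto y\circ\sigma$. Composing these maps along a branch gives a *decoder* $D_t$ from assignments of $F_t$ to assignments of $F_0$. It sends solutions to solutions.

Call a formula *$\theta$-separated* if no two distinct solutions are joined by a sequence of assignments in which

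- consecutive assignments differ in fewer than $\theta$ variables, and
- every assignment violates fewer than $2\theta$ clauses.

**Theorem 2 (separated-solutions principle).** Let $F_0$ be $\theta$-separated. Every branching tree for $F_0$ with replacements of size $k\ge1$ and depth at most $d$ has cost at least

$$Z(F_0)\cdot 2^{-(4k)^{d+1}s(F_0)/\theta}. \tag{3}$$

*Proof.* We show that a solution is determined by its leaf together with a short record.

*Weights.* Give each object at the root weight 1. After a restriction, an object receives the total weight of its preimages. The weight $\omega$ of a replacement is the total weight of its pattern. Every object of $B\cup I_i\cup P_i$ receives weight $\omega$, and the other objects keep their weights.

For every choice of sections, and all assignments $y,y'$ of $F_t$, we claim:

(i) The Hamming distance between $D_t(y)$ and $D_t(y')$ is at most the total weight of the variables on which $y$ and $y'$ differ.

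(ii) The number of clauses violated by $D_t(y)$ is at most the total weight of the clauses violated by $y$.

It suffices to check that neither weighted total increases in one backward step. At a restriction, every differing variable of the parent has a differing image, and every violated clause has a violated image.

Now consider a replacement. Objects outside the pattern are unaffected. If the two assignments agree on $B$, the decoded assignments agree on $B\cup I$. Otherwise a single differing variable of $B$ has weight $\omega$ in the child, which pays for all of $B\cup I$. Likewise, if $P_i$ is satisfied, the decoded assignment satisfies $P$. Otherwise a single violated clause of $P_i$ pays for all of $P$. This proves (i) and (ii).

*Total weight.* Along a branch, consider

$$\Psi=\sum_{\text{objects }o}\operatorname{weight}(o)\,(4k)^{-\operatorname{level}(o)}.$$

Initially $\Psi=s(F_0)$, and restrictions do not increase it. At a replacement of level $\ell$ and weight $\omega$, the pattern contributes at least $\omega(4k)^{1-\ell}$. The at most $2k$ objects that take its place contribute at most half of that amount. Thus $\Psi$ drops by at least $\omega(4k)^{-d}$.

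Put $W=(4k)^d s(F_0)$. It follows that the replacements on a branch have total weight at most $W$, and so do the objects at any node. Call a replacement or an object *large* if its weight is at least $\theta$. A branch has at most $W/\theta$ large replacements, and a leaf has at most $W/\theta$ large objects.

*Records.* Along the trajectory of a solution $x$, record

- the values on $B\cup I$ at every large replacement, and
- at the leaf, the values of the heavy variables, the large variables, and the variables of large clauses.

For a fixed leaf $F_q$, the recorded positions are fixed. Their number is at most

$$h(F_q)+(k+3)W/\theta\le h(F_q)+(4k)^{d+1}s(F_0)/\theta. \tag{4}$$

Fix a leaf and a record that occurs there. At each large replacement, choose a section that sends the recorded values on $B$ to the recorded values on $I$. This is possible because those values satisfy $P$. Choose the other sections arbitrarily.

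Let $x$ have this leaf and record. We show by induction that $D_t(y_t)=x$ for all $t$. Let $z$ be the result of decoding $y_{t+1}$ by one step. At a restriction or a large replacement, $z=y_t$. At any other replacement, $z$ is a solution that differs from $y_t$ only inside $I$. By (i), the solutions $D_t(z)$ and $D_t(y_t)$ then differ in fewer than $\theta$ variables, so they are equal by separation.

Finally, let $x$ and $x'$ both have this leaf and record, and let their trajectories end in $y_q$ and $y'_q$. Join $y_q$ to $y'_q$ by Theorem 1. No flipped variable is large. No violated clause is large either, since the variables of large clauses are never flipped. By (i) and (ii), the decoded sequence joins $x$ to $x'$ with steps smaller than $\theta$ and fewer than $2\theta$ violated clauses throughout. Hence $x=x'$.

Summing the bound on the number of records given by (4) over all leaves proves (3). □

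### 3.3 Lower Bounds for Branching Trees

Our formulas are built from the gadget in Fig. 1.

$$(\neg x,\ a,\ t)\qquad(\neg y,\ b,\ t)\qquad(\neg z,\ a,\ b)$$

**Fig. 1.** Three exact clauses expressing $x\oplus y\oplus z=0$

Over the integers, these clauses say that $x=a+t$, $y=b+t$ and $z=a+b$. Thus at most one of $a,b,t$ is true. The four possibilities give each even-parity triple $(x,y,z)$ exactly once.

Fix $w\ge4$. Let $G$ be a bipartite graph with $N$ *bits* of degree 3 and $3N/w$ *checks* of degree $w$. A *codeword* is an assignment to the bits that has even parity at every check.

Define $\Phi(G)$ as follows. For a check with neighbours $x_1,\ldots,x_w$, put $p_1=x_1$ and $p_{w-1}=x_w$, and introduce new variables $p_2,\ldots,p_{w-2}$. For $j=2,\ldots,w-1$, place a fresh gadget on $(p_{j-1},x_j,p_j)$.

**Theorem 3.** The formula $\Phi(G)$ has maximum degree three, and its solutions correspond bijectively to the codewords. Moreover,

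$$m=(9-18/w)N,\qquad n=(13-27/w)N,\qquad Z\ge2^{(1-3/w)N}. \tag{5}$$

*Proof.* The gadgets of a check can be satisfied exactly when its parity is even, and then in one way. Each bit occurs three times, and every other variable occurs twice. A check contributes $3(w-2)$ clauses and $(w-3)+3(w-2)$ auxiliary variables. The codewords are the solutions of $3N/w$ homogeneous linear equations modulo 2. □

**Theorem 4.** For every $w\ge4$ there is $\delta>0$ such that, for every positive multiple $N$ of $w$, some $\Phi(G)$ with $N$ bits is $(\delta N/5)$-separated.

*Proof.* Take three independent uniform partitions of the bits into blocks of size $w$, and use the blocks as checks. Fix a set $S$ of $j\le\delta N$ bits, where $\delta\le1/(2w)$, and expose its $3j$ placements one by one. Each placement falls into a block already met by $S$ with conditional probability at most $2jw/N$.

If $S$ has fewer than $7j/4$ neighbours, this happens more than $5j/4$ times. The probability that some set of size $j$ has so few neighbours is therefore at most

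$$\left(\frac{eN}{j}\right)^j2^{3j}\left(\frac{2jw}{N}\right)^{5j/4}\le\left(8e(2w)^{5/4}\delta^{1/4}\right)^j.$$

For small $\delta$ this is at most $3^{-j}$, and the sum over $j\ge1$ is less than 1. Fix a graph with no such set. Then every set $S$ of at most $\delta N$ bits has at least $2(7|S|/4)-3|S|=|S|/2$ checks that meet it exactly once.

Put $\theta=\delta N/5$, and consider a sequence as in the definition of separation, starting at a solution $x$. Let $S$ be the set of bits on which the current assignment differs from $x$. A check that meets $S$ exactly once has odd parity, so one of its clauses is violated. Hence $|S|\le5\theta$ implies $|S|<4\theta$.

Each step changes $|S|$ by less than $\theta$, so $|S|<4\theta$ throughout. If the sequence ends at a solution, no clause is violated there, which forces $S=\varnothing$. That solution is $x$. □

**Theorem 5.** For every $\varepsilon>0$ there are arbitrarily large formulas of maximum degree three with the following property. Every branching tree with replacements of size $k$ and depth $d$, where $(4k)^{d+1}\le\sqrt m$, has cost at least $2^{(1/9-\varepsilon)m}$ and at least $2^{(1/13-\varepsilon)n}$.

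*Proof.* Use the formulas of Theorem 4. They satisfy $s/\theta\le110/\delta$. By (3) and (5), the cost is at least $2^{(1-3/w)N-110\sqrt m/\delta}$. Also $m\le9N$ and $n\le13N$. Choose $w$ large, and then $N$ large. □

We can drop the limits on size and depth if we instead limit how far the rules reach. Give each object of $\Phi(G)$ a *home* in $G$. A bit lives at its own vertex, and every other object lives at its check. A tree has *range* $R\ge1$ if homes can be assigned at all its other nodes so that the following hold, with distances measured between homes in $G$.

- Every clause is within distance $R$ of its variables.
- At a restriction, every object is within distance $R$ of its image.
- At a replacement, the objects that are kept retain their homes. Some vertex, the *centre*, is within distance $R$ of the whole pattern and of all new objects.

**Theorem 6.** Let $G$ be connected, with girth greater than $4R$. Every branching tree for $\Phi(G)$ of range $R$ has cost at least $2^{(1-3/w)N}$, whatever its depth and the sizes of its replacements.

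*Proof.* Fix sections arbitrarily. Let $y,y'$ be solutions at a node with decoder $D$. We claim that $D(y)=D(y')$ in each of two cases:

(a) $y$ and $y'$ differ only in the set $I$ of a replacement applied at that node;

(b) $y$ and $y'$ agree on all heavy variables.

Case (a) gives $D_t(y_t)=x$ along every trajectory, by the induction used for Theorem 2. Case (b) then shows that at most $2^{h(F)}$ solutions reach a leaf $F$. So the claim and (5) prove the theorem.

*Lifting the branch.* Let $T$ be the universal covering tree of $G$. Make one copy of each object at every vertex of $T$ above its home. Distinct vertices above the same vertex of $G$ are more than $4R$ apart. Thus, if two homes are within distance $R$, each copy of one has a unique *nearby* copy of the other within distance $R$. For the same reason, a closed chain of at most four such passages returns to the copy where it began.

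Let each clause copy use the nearby copies of its variables. A restriction lifts by using nearby images. The statement about closed chains ensures that a substituted clause has the same coincidences among its variables as before, and shares the corresponding variables with its image. Hence the required implications still hold. A replacement lifts to disjoint copies of itself, one for each vertex above its centre.

Using the same section in every copy gives a lifted decoder $\widetilde D$. It sends the lift $\widetilde y$ of $y$ to the lift of $D(y)$. Since the branch is finite, there is a number $K$ with two properties.

- Each output value of $\widetilde D$ depends only on input values within distance $K$.
- Each clause violated by $\widetilde D(z)$ is within distance $K$ of a clause violated by $z$.

*A finite change.* Fix a copy $u$ of a bit and a number $\rho>K$. We construct an assignment $z$ that differs from $\widetilde y$ in finitely many places and agrees with $\widetilde y'$ within distance $K$ of $u$.

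In case (a), switch to $\widetilde y'$ on every copy of $I$ that has a variable within distance $K$ of $u$. No clause is violated.

In case (b), the difference graph of $\widetilde y$ and $\widetilde y'$ has maximum degree two. Suppose that $q$ of its components have a variable within distance $K$ of $u$. In each of them, flip a finite connected piece containing all its variables within distance $\rho$ of $u$. At most $2q$ clauses are violated, and all are farther than $\rho-R$ from $u$.

In either case, $\widetilde D(z)$ has odd parity at no more than $Q$ checks, where $Q$ does not depend on $\rho$. All these checks are farther than $\rho-R-K$ from $u$.

*The change cannot affect $u$.* Let $S$ be the finite set of bits of $T$ on which $\widetilde D(z)$ and $\widetilde D(\widetilde y)$ differ. Suppose that $u\in S$. Consider the component of $u$ in the forest formed by $S$ and its adjacent checks.

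If this component contains $j$ bits, it has $3j$ edges and $2j+1$ checks. At least $j+2$ of these checks meet $S$ exactly once, and so have odd parity. Thus $j\le Q$, and an odd check lies within distance $2Q$ of $u$. For large $\rho$ this is a contradiction.

Therefore $\widetilde D(\widetilde y)$, $\widetilde D(z)$ and $\widetilde D(\widetilde y')$ agree at $u$. Since $u$ was arbitrary, $D(y)$ and $D(y')$ give the same codeword. They are equal by Theorem 3. □

For fixed $w$, there are arbitrarily large graphs $G$ with girth $\Omega(\log N)$ [20]. Taking $w$ large, Theorem 6 gives the two exponents of Theorem 5 for trees of range $o(\log m)$.

### 3.4 Lower Bound for Local Analyses

The definition of a local analysis limits neither depth nor range. It does, however, certify a move at every heavy variable. We use that freedom to build a tree of constant depth.

**Theorem 7.** Fix a local analysis with measure $\mu$ and base $c$. For every $\eta\in(0,1)$ there is a constant $C$ such that every $\theta$-separated formula $F_0$ satisfies

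$$\log Z(F_0)\le\mu(F_0)\log c+(2\eta+C/\theta)\,s(F_0). \tag{6}$$

*Proof.* Write $s=s(F_0)$ and $\Delta=\lceil(k+k^2)/\eta\rceil$. Build a tree by the procedure in Fig. 2.

---

Procedure Build($F$)

Case 1: Some variable has degree greater than $\Delta$. Substitute *true* for it in one child and *false* in the other, and continue with both.

Case 2: Otherwise, if $h(F)\le\eta s$, stop.

Case 3: Otherwise, choose a heavy variable $v$ that minimizes the largest level within distance $k$ of $v$. Apply the move at $v$, and continue with its results.

---

**Fig. 2.** Scheduling the moves of a local analysis

*The cost.* By (A4), a branch has at most $ks$ moves. The initial length is at most $ks$, and by (A3) the moves add at most $k^2s$ to it. Each use of Case 1 removes more than $\Delta$ occurrences. Hence Case 1 occurs at most $\eta s$ times on a branch, and the tree is finite.

Let $a(F)$ count the uses of Case 1 above a leaf $F$. By (A2) and (A3),

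$$\sum_{\text{leaves }F}2^{-a(F)}c^{\mu(F)}\le c^{\mu(F_0)}.$$

There are thus at most $2^{\eta s}c^{\mu(F_0)}$ leaves. Each has at most $\eta s$ heavy variables, so the cost is at most $2^{2\eta s}c^{\mu(F_0)}$.

*The depth.* In Case 3, a ball of radius $k$ contains at most $A=\Delta^{k+1}$ objects. Fix a branch and $\ell\ge1$, and suppose that the branch has a replacement of level greater than $\ell$. Consider the first one. Its pattern contains an object of level $\ell$, and no higher level has yet occurred.

By (A1) and the choice of $v$, every heavy variable then has an object of level $\ell$ within distance $k$. There are consequently at least $\eta s/A$ objects of level $\ell$.

A restriction cannot increase the number of objects of level $\ell$, because each object has at most one image. A replacement produces such objects only if its own level is $\ell$, and then it produces at most $2k$. So at least $\eta s/(2kA)$ replacements of level $\ell$ have already occurred on the branch.

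The branch has at most $ks$ replacements in all. Hence the depth is at most

$$d=\lceil1+2k^2A/\eta\rceil,$$

which does not depend on $F_0$. Theorem 2 now gives (6) with $C=(4k)^{d+1}$. □

**Theorem 8.** Suppose that a local analysis of X3SAT has base $c$ and a measure with $\mu\le\alpha m+\beta n$, where $\alpha,\beta\ge0$. Then

$$(9\alpha+13\beta)\log c\ge1.$$

In particular, $\mu\le m$ implies $c\ge2^{1/9}$, and $\mu\le n$ implies $c\ge2^{1/13}$.

*Proof.* Fix $w$ and $\eta$, and apply (6) to the formulas of Theorem 4. Using (5) and $s\le22N$,$$1-\frac3w\le(9\alpha+13\beta)\log c+22\left(2\eta+\frac{5C}{\delta N}\right).$$

Let $N\to\infty$, then $\eta\to0$, and finally $w\to\infty$. □

We have $\frac12\log1.15855<0.107<\frac19$ and $\frac12\log1.1004<0.070<\frac1{13}$. So no local analysis can prove the square root of the bound in [6], or the square root of the bound in [5].

## 4 Lower Bounds for Ordinary Satisfiability

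In this section, clauses are ordinary disjunctions. In a local analysis they have at most $k$ entries. Call a variable heavy if it occurs in a clause with at least three distinct variables. Leaves without heavy variables are now 2-SAT instances. The other definitions of Sections 2 and 3.1 are unchanged.

**Theorem 9.** Let $3\le w\le k$, and consider a local analysis of satisfiability with base $c$. If $\mu\le n$ on formulas of width $w$, then $c\ge2^{1-2/w}$. If $\mu\le m$ on formulas of width three, then $c\ge2^{1/8}$.

*Proof.* We first show that Theorem 2 holds here whenever distinct solutions of $F_0$ differ in at least $\theta$ variables. This assumption suffices for every part of its proof before the treatment of the leaf.

At the leaf, record the heavy variables. Fixing their values leaves a satisfiable 2-CNF. In any solution, the literals of a strongly connected component of its implication graph have a common value. Record that value for each complementary pair of components whose variables have total weight at least $\theta$. This takes at most $W/\theta$ bits, so the bound (4) remains valid.

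Let $y\ne y'$ be solutions with the same record. The literals that are false in $y$ and true in $y'$ form a union of components. Choose one with no implication to any other component in this union, and make its literals true.

Every literal implied by a newly true literal is true in $y'$. It therefore lies in the chosen component, or was already true in $y$ and is unchanged. So the new assignment is a solution. The flipped variables have total weight less than $\theta$, because heavier components were recorded.

Repeating this joins $y$ to $y'$ through solutions. By (i) and (ii), consecutive members decode to solutions at distance less than $\theta$, which must coincide. This proves Theorem 2 in the present setting, and Theorem 7 follows as before.

Now take a $w$-regular graph with $V$ vertices and girth at least $\theta$; such graphs exist for every $\theta$ [23]. Put a variable on each edge, and use $2^{w-1}$ clauses at each vertex to require even parity. Then

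$$n=wV/2,\qquad m=2^{w-1}V,\qquad Z\ge2^{n-V}.$$

Two distinct solutions differ on a set of edges that contains a cycle, and hence in at least $\theta$ variables. We have $n-V=(1-2/w)n$, and for $w=3$ this equals $m/8$. Apply (6), and let $\theta\to\infty$ and then $\eta\to0$. □

## 5 Conclusion

X3SAT can be solved in subexponential time, yet no local case analysis proves a base below $2^{1/9}$ in the number of clauses or $2^{1/13}$ in the number of variables. Larger neighbourhoods, new local rules and finer measures cannot pass these limits. For $w$-SAT, the corresponding limit tends to 2 as $w$ grows.

These results concern local analyses and the complete branching trees described above. They do not cover algorithms whose savings come from splitting into large components, dynamic programming, or Gaussian elimination modulo 2. The last of these solves our formulas in polynomial time.

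Two questions remain open. The first is whether $2^{1/9}$ is the exact limit of local analysis. The second is whether the depth condition of Theorem 5 can be dropped when degrees and pattern sizes stay bounded, all steps act on connected patterns, and each branch has linearly many steps.
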